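# A Sharp Width Threshold for Mode Connectivity via Nonlinear Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear network, the connected components of the minimum can be read off from the group that changes the basis of each hidden layer. We carry this approach over to deep ReLU residual networks, where identity blocks make room for a group of piecewise linear changes of coordinates. Suppose the inputs fill a polyhedron of dimension $d$, the residual stream has width $h$, and there are $p$ outputs. We prove that if $h\ge\max(2d+2,p+1)$, any two networks of zero population loss are joined by a path of zero loss once identity blocks are inserted. No layer is widened, and nothing is assumed about the weights. The threshold is exact. For $2\le h\le 2d+1$, linking numbers separate exponentially many minima, and neither extra depth nor permutation joins them. For a finite training set with scalar labels, width two suffices for any number of samples. When also $h\ge2p$, any two networks above the threshold are joined by a label-independent curve on which no convex loss, train or test, has a barrier.

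## 1 Introduction

Independently trained networks can often be joined by a curve of low train and test loss (Draxler et al., 2018; Garipov et al., 2018). Zhao et al. (2025) proposed to explain this through parameter space symmetry. For a product of $l$ invertible $h\times h$ matrices, they identify the minimum with $GL_h^{l-1}$. Its components are labelled by determinant signs and are connected up to permutation. They leave open what replaces this picture in nonlinear networks. They also ask how strongly the symmetries behind connecting curves depend on the data, given that test loss is preserved.

For nonlinear networks, the general theorems that connect all minima need a layer wider than the training set (Nguyen, 2019; 2021). They do not apply to the population loss, and they do not identify which property of the data obstructs connectivity.

We address both questions for ReLU residual networks with depth to spare. Identity blocks can be deformed to compute a nonlinear change of coordinates followed by its inverse. The resulting group takes the place of $GL_h$, and linking numbers take the place of determinant signs. The width needed for connectivity is then set by the dimension of the data.

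Our contributions are:

- Proving that for $h\ge\max(2d+2,p+1)$, the whole minimum lies in one path component once identity blocks are inserted (Theorem 5.1). For finite data and fixed $h$, polynomially many blocks suffice.
- Showing that this fails at every smaller width, with exponentially many inequivalent minima when $2\le h\le2d+1$ (Section 4.2).
- Classifying the orbits of hidden representations under the nonlinear symmetry group when $h\ge 2d+2$ (Proposition 4.1).
- Constructing curves between arbitrary networks that are straight lines in function space (Theorem 6.1).

## 2 Related Work

**Connectedness of the minimum.** Trager et al. (2020) and Zhao et al. (2025) count components for linear networks. Nguyen (2021) connects all sublevel sets of pyramidal networks whose first layer has $N+1$ neurons, for $N$ samples. Nguyen et al. (2021) reduce the width to order $\sqrt N$ for solutions with suitable features. Kuditipudi et al. (2019) connect solutions that tolerate dropping half of each layer. Şimşek et al. (2021) connect permuted copies of a minimum by adding one neuron per layer. Freeman and Bruna (2017) and Baturin (2026) bound barriers in wide shallow networks. These nonlinear results all rely on spare width. We use only spare depth, inserted as in Chen et al. (2016).

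**Topology of narrow networks.** Residual networks with one neuron per block can be universal approximators (Lin and Jegelka, 2018; Zhou et al., 2026). Hwang (2023) bounds the width needed for approximation using Whitney's embedding theorem. Following Olah (2014), Ren and Lim (2026) use linking numbers to compare the expressivity of architectures, and show that residual blocks can change them by folding. Our lower bound applies this invariant and this folding to paths in parameter space.

**Nonlinear symmetry.** Zhao et al. (2023) construct data-dependent nonlinear symmetries. Ours are independent of the data and are generated by the additive couplings of Dinh et al. (2015). The number $2d+2$ is the classical range in which embeddings are isotopic (Whitney, 1936), and Proposition 4.1 is a piecewise linear analogue of theorems of Kaliman (1991) and Srinivas (1991) on affine varieties. Those results move one embedding to another. Mode connectivity requires deforming one sequence of layers into another, through layers that may discard information.

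## 3 Preliminaries

This section fixes notation and collects three tools. Proofs are in Appendix A.

### 3.1 Residual networks and padding

A *polyhedron* is a finite union of simplices. A map is *piecewise linear* (PL) if it is continuous with finitely many affine pieces. Throughout, $X\subset\mathbb R^n$ is a polyhedron of dimension at most $d$. Examples are a finite training set ($d=0$), the cube $[0,1]^n$, and the image of $[0,1]^d$ under any ReLU generator.

With $\sigma(t)=\max(t,0)$, consider the network

$$z_0=A(x),\qquad z_i=z_{i-1}+U_i\,\sigma(V_i(z_{i-1}))\quad(1\le i\le l),\qquad F_\theta(x)=C(z_l).$$

Here $A:\mathbb R^n\to\mathbb R^h$, $V_i:\mathbb R^h\to\mathbb R^m$ and $C:\mathbb R^h\to\mathbb R^p$ are affine, $U_i\in\mathbb R^{h\times m}$, and $m\ge1$ is arbitrary. For a continuous target $y$ and a probability measure $\mu$ with support $X$, let $L(\theta)=\int\|F_\theta-y\|^2d\mu$. The *minimum* is

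$$L^{-1}(0)=\{\theta: F_\theta=y\text{ on }X\}.$$

A block with zero weights computes the identity. The *padding* $\theta^{(k)}$ has $k$ zero blocks inserted in each of the $l+1$ gaps before, between and after the blocks of $\theta$. Two minima are *stably connected* if their paddings are joined by a path of zero loss for some $k$.

Some padding is unavoidable. Take $l=1$, $m=2$, $X=[0,3]$ and $y=\sigma(x-1)+\sigma(x-2)$. Each neuron must supply one kink, so the two neurons cannot be exchanged within the minimum, however large $h$ is.

### 3.2 Piecewise linear maps

**Lemma 3.1.** *Let $g:P\to\mathbb R^q$ and $s:P\to\mathbb R$ be PL on a polyhedron $P$, with $s$ constant on the fibers of $g$. Then $s=\phi\circ g$ for a PL function $\phi$ on $\mathbb R^q$. If $g$ and $s$ are affine on each of $K$ simplices covering $P$, then $\phi$ can be chosen with $O(K)$ distinct affine pieces, where the constant depends on $q$ and $\dim P$.*

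A *state* is a PL map $e:X\to\mathbb R^h$, such as a hidden representation $z_i$. A nonzero vector $u$ is *free* for $e$ if no two distinct points of $e(X)$ differ by a multiple of $u$. We write $\pi_Q$ for the quotient map by a subspace $Q$, and $\pi_u$ when $Q=\mathbb Ru$. For $\Xi\in\mathbb R^{h\times n}$, the state $e+\Xi$ is $x\mapsto e(x)+\Xi x$.

**Lemma 3.2.** *Let $h\ge2d+2$ and let $e$ be a state.*

1. *The vectors that are not free for $e$ lie in finitely many proper subspaces.*
2. *If $\dim Q=1$, then $\pi_Q(e+\Xi)$ is injective for almost every $\Xi$.*
3. *If $\dim Q=2$, then $\pi_Q(e+\Xi)$ identifies only finitely many pairs of distinct points for almost every $\Xi$.*

### 3.3 Shears and overwrites

Fix $u\neq0$ and linear coordinates $(\zeta,w)\in\mathbb R^{h-1}\times\mathbb R$ whose last axis is $\mathbb Ru$. A *move along $u$* is a map

$$(\zeta,w)\mapsto(\zeta,\ \lambda w+\phi(\zeta)),\qquad\lambda\in\mathbb R,\quad\phi\text{ PL}.$$

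The moves along $u$ form a convex set that contains the identity and does not depend on the coordinates. A move is a *shear* if $\lambda=1$ and an *overwrite* if $\lambda=0$. Residual blocks compute moves exactly, without an extra coordinate for intermediate values.

**Proposition 3.3.** *Fix PL functions $\phi_1,\dots,\phi_q$ and $R>0$. There is a finite sequence of one-neuron blocks, with weights continuous in $(\lambda,t)\in\mathbb R\times\mathbb R^q$, that computes $(\zeta,\lambda w+\sum_jt_j\phi_j(\zeta))$ for $|w|\le R$, and everywhere if $\lambda=1$. At $(\lambda,t)=(1,0)$ it can be deformed to zero blocks while computing the identity.*

## 4 Orbits and Components of the Minimum

We first describe the symmetry group, and then the invariants that separate minima at small width. Proofs are in Appendix B.

### 4.1 The shear group

Let $\mathcal G$ be the group generated by all shears. It contains $SL_h$ and the translations. For $g\in\mathcal G$, Proposition 3.3 lets us deform sufficiently many zero blocks into blocks that compute $g$ and then $g^{-1}$, without changing the network function.

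Cut a padded network at the middle of each gap into stages $f_i$. This operation then replaces $f_i$ by $g_if_ig_{i-1}^{-1}$. It is the action studied by Zhao et al. (2025), applied to nonlinear stages instead of matrices.

**Proposition 4.1.** *Let $h\ge2d+2$. Two states lie in the same $\mathcal G$-orbit if and only if they identify the same pairs of points of $X$.*

At this width, a hidden representation is determined up to symmetry by the information it retains.

### 4.2 Disconnected minima at small width

**Theorem 4.2.** *Let $2\le h\le2d+1$. There is a binary classification problem on a polyhedron of dimension at most $d$ with the following property. For every $l\ge2h+3$, the minimum contains $2^{\lfloor(l-2h-3)/2\rfloor}$ networks, no two of which are stably connected. Every path between their paddings contains a network with $\max_X\|F_\theta-y\|\ge1/2$. This remains true after any symmetry that replaces each $z_i$ by $g_i\circ z_i$, with $g_i$ a homeomorphism of $\mathbb R^h$.*

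The two classes are spheres, and the invariant is the absolute value of their linking number at each layer. The symmetries covered include permutations, rescalings, $GL_h$ and $\mathcal G$. Mode connectivity up to permutation therefore fails here, in contrast with linear networks.

Determinant signs give the remaining obstruction.

**Proposition 4.3.** *If $h\le p$, there is a finite data set with two minima that are not stably connected.*

## 5 Mode Connectivity

This section shows that there is no obstruction at any other width. Proofs are in Appendix C.

### 5.1 The width threshold

**Theorem 5.1.** *Let $h\ge\max(2d+2,p+1)$. If two networks $\theta,\theta'$ of depth $l$ agree on $X$, then for some $k$ there is a path from $\theta^{(k)}$ to $\theta'^{(k)}$ along which the output on $X$ is constant.*

The blocks may fold or collapse the data, and the weights need not be generic or small. Together with Section 4.2, this determines the threshold.

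**Corollary 5.2.** *Fix $h,m,p,d$. All minima are stably connected, for every depth, every polyhedron of dimension at most $d$ in any $\mathbb R^n$, and every target, if and only if*

$$h\ge\max(2d+2,\ p+1).$$

### 5.2 Chains of overwrites

The proof replaces blocks by overwrites. We allow moves as layers, and call two networks *equivalent* if one can be deformed into the other with constant output on $X$. Appendix C makes this precise. We assume $h\ge2d+2$ throughout.

A *step* $e\to e'$ along $u$ consists of states with $e'=e+us$, where $s$ is a scalar PL function and $u$ is free for $e'$. By Lemma 3.1, some overwrite along $u$ fixes $e'(X)$ pointwise, and this overwrite sends $e$ to $e'$. A *chain* is a sequence of consecutive steps, each computed by an overwrite.

**Lemma 5.3.** *Every block of a network can be replaced by a chain, giving an equivalent network.*

The next lemma carries a small perturbation through a step, even if the step loses information.

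**Lemma 5.4.** *Let $e\to e'$ be a step and $s$ a PL function on $X$. For all sufficiently small $v$ outside finitely many proper subspaces, the following are equivalent chains:*

$$e+vs\to e\to e',\qquad\qquad e+vs\to e'+vs\to e'.$$

Once the states are injective, chains can be compared two directions at a time.

**Lemma 5.5.** *Let two chains have the same first state $e$ and the same last state. Suppose all their states are injective, all their directions lie in a plane $Q$, and $\pi_Qe$ identifies only finitely many pairs of distinct points. Then the chains are equivalent.*

At $h=2d+2$, points with the same image under $\pi_Qe$ can braid around each other in $Q$. The proof undoes these braids with moves whose coefficient $\lambda$ is allowed to change sign.

### 5.3 The number of identity blocks

**Proposition 5.6.** *Fix $h$. Suppose $X$ has a triangulation with $N$ simplices, on each of which all neurons of $\theta$ and $\theta'$ are affine. Then $k$ in Theorem 5.1 can be bounded by a polynomial in $l,m,n,N$.*

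Each neuron cuts each cell of a subdivision in at most two, so $N$ can be bounded in terms of $X$, $l$ and $m$. Hence a single $k$ serves the whole minimum. For finite data, $N$ is the number of samples. With scalar labels, a stream of width two, one neuron per block and polynomially many identity blocks connect all interpolating networks of a given depth.

## 6 Curves That Control Train and Test Loss

Trained networks rarely compute the same function. Theorem 5.1 extends to them as follows, with the proof in Appendix D.

**Theorem 6.1.** *Let $h\ge\max(2d+2,2p)$, and let $\theta,\theta'$ be any networks of depth $l$. For some $k$ there are a path $\theta_t$ from $\theta^{(k)}$ to $\theta'^{(k)}$ and a continuous nondecreasing function $\alpha$ from $0$ to $1$ such that*

$$F_{\theta_t}=(1-\alpha(t))F_\theta+\alpha(t)F_{\theta'}\quad\text{on }X.$$

*The path depends only on $\theta$, $\theta'$ and $X$.*

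Let $\mathcal L$ be the expectation of any nonnegative loss that is convex in the prediction, under any labelled distribution with inputs in $X$. Then

$$\mathcal L(\theta_t)\le\max(\mathcal L(\theta),\mathcal L(\theta')).$$

One curve therefore controls train and test loss at once. An input classified correctly at both ends is also classified correctly throughout. For $X=[0,1]^n$ and $h\ge\max(2n+2,2p)$, the curve is built from the weights alone.

## 7 Discussion

The symmetry approach extends to nonlinear residual networks once linear changes of basis are replaced by shears. Below the threshold, there are obstructions that no amount of depth removes. From the threshold on, inserting depth connects all minima, whatever the sample size.

The results have limits. Theorem 5.1 places the original minimum in one component of the padded minimum, which may have other components. The padding can be large, and we do not bound the weights along the path. The proofs use polyhedral data, ReLU and skip connections. Smooth data manifolds, plain feedforward networks and a full classification of components below the threshold are not treated here.

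## Appendix A: Proofs in Section 3

**Proof of Lemma 3.1.** The pairs $(g(x)-g(x'),\,s(x)-s(x'))$ form a finite union of polytopes. Cut them along the coordinate hyperplanes, so that all absolute values of coordinates are linear on each piece. Wherever the first entry vanishes, so does the second. For large $\Lambda$, the inequality

$$|s(x)-s(x')|\le\Lambda\|g(x)-g(x')\|_1$$

therefore holds at all vertices, and hence everywhere. McShane's extension formula

$$\phi(\zeta)=\min_{x\in P}\{s(x)+\Lambda\|\zeta-g(x)\|_1\}$$

then gives $\phi\circ g=s$. The minimum over one simplex is the value of a linear program of bounded size. It is a convex PL function of $\zeta$ with a bounded number of pieces. ∎

**Proof of Lemma 3.2.** Triangulate $X$ so that $e$ is affine on simplices. For $x,x'$ in two given simplices, the differences $e(x)-e(x')$ lie in an affine subspace of dimension at most $2d$. Its span has dimension at most $2d+1<h$. This proves part 1.

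For fixed $x\ne x'$, the equation $\pi_Q\big(e(x)-e(x')+\Xi(x-x')\big)=0$ imposes $h-\dim Q$ independent affine conditions on $\Xi$. The semialgebraic set of solutions $(x,x',\Xi)$ with $x\neq x'$ thus has dimension at most

$$2d+hn-(h-\dim Q)\le hn-2+\dim Q.$$

Its fiber over almost every $\Xi$ is empty if $\dim Q=1$ and finite if $\dim Q=2$. ∎

**Proof of Proposition 3.3.** *Reduction to maxima.* This part follows Wang and Sun (2005) and Koutschan et al. (2023). A PL function on $\mathbb R^{h-1}$ is a minimum of maxima of its affine pieces $\ell_i$ (Ovchinnikov, 2002). The identity

$$\min_{j\in J}a_j=\sum_{\emptyset\ne S\subseteq J}(-1)^{|S|+1}\max_{j\in S}a_j\tag{1}$$

makes it a linear combination of functions $\max_{i\in I}\ell_i$.

Suppose the gradients indexed by $I$ are affinely dependent. Then there is $\nu\neq0$ with $\sum\nu_i=0$ such that $\sum\nu_i\ell_i$ is a nonpositive constant. Put $J=\{i:\nu_i>0\}$ and $g=\max_{i\in I\setminus J}\ell_i$. Then $\min_{j\in J}\ell_j\le g$, so $g=\min_{j\in J}\max(g,\ell_j)$. Expanding by (1) expresses the maximum over $I$ through maxima over proper subsets.

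By induction, only maxima with affinely independent gradients are needed. These have $|I|\le h$, so a function with $K$ pieces needs at most $(K+1)^h$ of them.

*One maximum.* To add $t\max(\ell_0,\dots,\ell_r)$ to $w$, choose affine coordinates with $\zeta_i=\ell_i-\ell_0$ for $1\le i\le r$. Put $M_i=\max(0,\zeta_1,\dots,\zeta_i)$. Block $i$ applies $\sigma$ to the current $i$-th coordinate, subtracts the result from coordinates $i+1,\dots,r$, and adds $t$ times the result to $w$. By induction its neuron outputs

$$\sigma(\zeta_i-M_{i-1})=M_i-M_{i-1}.$$

So $w$ gains $tM_r$ in total.

No block changes the coordinate it reads, so each is inverted by negating its output weights. Apply these inverses in reverse order, without their $w$-components, to restore $\zeta$. Two more blocks add $t\ell_0=t\sigma(\ell_0)-t\sigma(-\ell_0)$.

*Assembly.* Start with two blocks that add $(\lambda-1)\sigma(w+R)$ and $-(\lambda-1)\sigma(R)$ to $w$, and then append the blocks for all the maxima. At $(\lambda,t)=(1,0)$, scale all output weights to zero by a common factor. The blocks that act nontrivially cancel in pairs throughout. Finally move the input weights to zero. ∎

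## Appendix B: Proofs in Section 4

**Proof of Proposition 4.1.** Elements of $\mathcal G$ are bijections, so the condition is necessary. Conversely, let $e,e'$ identify the same pairs. By Lemma 3.1 we may replace $X$ by $e(X)$ and assume both are injective.

Pass from $e$ to $e+\Xi$ one column of $\Xi$ at a time, then to $e'+\Xi$ one coordinate at a time, and then to $e'$ by removing the columns in reverse order. Each change has the form $g\mapsto g+us$. For almost every $\Xi$, each map $\pi_ug$ is injective. On the first and last parts this follows inductively from Lemma 3.2(1) and Fubini's theorem. On the middle part it follows from Lemma 3.2(2). By Lemma 3.1, $s$ is a PL function of $\pi_ug$, so each change is made by a shear. ∎

**Proof of Theorem 4.2.** *The data.* Choose $0\le d_0,d_1\le d$ with $d_0+d_1=h-1$. Write points of $\mathbb R^h$ as $(\xi,\eta,w)\in\mathbb R^{d_0}\times\mathbb R^{d_1}\times\mathbb R$. Let $X=S_0\cup S_1$, where

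$$S_0=\{(\xi,0,w):\|\xi\|_1+|w-1|=1\},\qquad S_1=\{(0,\eta,w):\|\eta\|_1+|w-2|=1\}.$$

These disjoint spheres meet the $w$-axis at $\{0,2\}$ and $\{1,3\}$. The first output of the target is $j$ on $S_j$, and any other outputs are zero.

*The invariant.* Orient each sphere as a boundary. If $z(S_0)$ and $z(S_1)$ are disjoint, let $\operatorname{lk}(z)$ be the degree of

$$S_0\times S_1\to S^{h-1},\qquad(x,x')\mapsto\frac{z(x)-z(x')}{\|z(x)-z(x')\|}.$$

A network with uniform error below $1/2$ keeps the two images disjoint at every layer. Along a path of such networks, the linking number at each layer is constant.

A homeomorphism of $\mathbb R^h$ changes the linking number at most by a sign. Indeed, it induces a homeomorphism of the space of pairs of distinct points, and the normalized difference is a homotopy equivalence from that space to $S^{h-1}$.

*The networks.* Let $T$ consist of the block $w\mapsto w+\sigma(w-1)$ followed by $w\mapsto w-\frac32\sigma(w-3)$. It fixes $0$ and $1$ and exchanges $2$ and $3$. Given $\beta\in\{0,1\}^q$, put $\beta_0=0$ and $\beta_{q+1}=1$. Let $A$ be the identity. For $1\le j\le q+1$, let the $j$-th pair of blocks be $T$ if $\beta_j\ne\beta_{j-1}$, and zero otherwise.

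Next apply $w\mapsto w-2\sigma(w-\frac32)$. The axis points of $S_0$ now have $w=0$, and those of $S_1$ have $w=1$. If $\Lambda$ is a Lipschitz constant of the map applied to $w$ so far, then

$$w\le\Lambda\|\xi\|_1\ \text{ on }S_0,\qquad w\ge1-\Lambda\|\eta\|_1\ \text{ on }S_1.$$

Add $\Lambda(\|\eta\|_1-\|\xi\|_1)$ to $w$ using $2(h-1)$ blocks. Clip $w$ to $[0,1]$ using two blocks, and output $w$. This network has zero loss and $2q+2h+3$ blocks. Append a zero block if needed to reach depth $l$.

*Their linking numbers.* Consider $z_{2j}$ for $1\le j\le q$. The preimages of the positive $w$-direction are the pairs of axis points in which the point of $S_0$ lies higher. Each has local degree $\pm1$, and the two axis points of a sphere contribute opposite signs.

If $\beta_j=0$, the heights are $\{0,2\}$ and $\{1,3\}$, so there is one preimage. If $\beta_j=1$, they are $\{0,3\}$ and $\{1,2\}$, so there are two preimages, which cancel. Thus $|\operatorname{lk}(z_{2j})|=1-\beta_j$, and these invariants distinguish all $2^q$ networks. ∎

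**Proof of Proposition 4.3.** Let $X$ consist of $h+1$ affinely independent points of $\mathbb R^h$, and let $y(x)=(x,0)\in\mathbb R^p$. In every minimum, the final state sends $X$ to an affinely independent set, whose orientation is constant along paths. Both orientations occur: take zero blocks, any invertible $A$, and $C=(A^{-1},0)$. ∎

## Appendix C: Proofs in Section 5

### C.1 Deformations

A *generalized network* has an input map $A$, an output map $C$, and finitely many blocks and moves placed at distinct real positions, applied in increasing order. A zero block or an identity move counts as an empty position. The blocks of $\theta$ and $\theta'$ sit at $1,\dots,l$.

A *deformation* is a finite concatenation of paths, each using finitely many positions. Along a path, all weights vary continuously. Each move keeps its direction, and its pair $(\lambda,\phi)$ varies continuously in a finite-dimensional space. Networks are *equivalent* if a deformation with constant output on $X$ joins them.

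Any deformation from $\theta$ to $\theta'$ gives a path from $\theta^{(k)}$ to $\theta'^{(k)}$ with the same outputs on $X$. To see this, replace each position by its block followed by one sequence from Proposition 3.3 for each direction used there. Compactness provides a suitable $R$. Switch these sequences on at $(\lambda,t)=(1,0)$, follow the deformation, and switch them off. It therefore suffices to prove equivalence.

We use three rules.

**(R1)** Two moves along $u$ that agree on the incoming state are interchangeable, by the segment between them. In particular, a move fixing the incoming state can be inserted or deleted.

**(R2)** If a layer is directly followed by an overwrite along $u$, any deformation of that layer which changes its output by multiples of $u$ has no effect afterwards.

**(R3)** Let a block or the input map produce the state $e$. Adding $v$ to one column of $U$, or to a column or the constant term of $A$, changes the state to $e+vs$ for some function $s$. If $v$ is free for $e$, the old layer is equivalent to the new layer followed by the step $e+vs\to e$. To see this, insert the overwrite by (R1) and change the column by (R2).

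An overwrite can also slide across empty positions. Insert a copy after it by (R1), and deform the original to the identity by (R2), or reverse this process. So neither the choice of overwrites in a chain nor their exact positions matter.

### C.2 The three lemmas

**Proof of Lemma 5.3.** Let the block have incoming state $e$, neuron outputs $s_1,\dots,s_m$ and columns $u_1,\dots,u_m$. For new columns $\tilde u_j$, put $g_j=e+\sum_{i\le j}\tilde u_is_i$. By Lemma 3.2(1) and Fubini's theorem, almost every choice satisfies both of the following for all $j$:

- $\tilde u_j-u_j$ is free for $g_{j-1}+\sum_{i\ge j}u_is_i$;
- $\tilde u_j$ is free for $g_{j-1}$.

By the first property, (R3) replaces the columns by $\tilde u_1,\dots,\tilde u_m$ in turn.

We claim that $\tilde u_j$ is also free for $g_j$. Suppose $g_j(x)-g_j(x')\in\mathbb R\tilde u_j$. Then the same holds for $g_{j-1}$, so $g_{j-1}(x)=g_{j-1}(x')$. Repeating this argument downwards gives $e(x)=e(x')$. Each $s_i$ is a function of $e$, so $g_j(x)=g_j(x')$.

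Hence (R3) sets columns $m,m-1,\dots,1$ to zero in turn. Now move $V$ to zero. Only the inserted steps remain. ∎

**Proof of Lemma 5.4.** Let $u$ be the direction of the step, $S=\max|s|$ and $Y=\pi_ue'(X)$. The difference set $Y-Y$ is a finite union of polytopes of dimension at most $2d<h-1$. Those containing $0$ span proper subspaces, and the others stay away from $0$. So for small $v$ outside finitely many proper subspaces,

$$r\,\pi_uv\notin Y-Y\qquad\text{whenever }0<|r|\le2S.$$

We may also assume that $v$ is free for $e$ and $e'$.

Suppose $\pi_u(e'(x)+rv)=\pi_u(e'(x')+r'v)$ with $|r|,|r'|\le S$. Then $r=r'$, and so $e'(x)=e'(x')$ because $u$ is free for $e'$. By Lemma 3.1, there is an overwrite $O$ along $u$ fixing all of $e'(X)+[-S,S]v$. It sends $e+\tau vs$ to $e'+\tau vs$ for every $\tau\in[0,1]$. In particular, $e+vs\to e'+vs$ is a step.

Let $P,P'$ be overwrites along $v$ fixing $e(X)$ and $e'(X)$ respectively. Then

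$$P'\circ O\circ\big((1-\tau)P+\tau\,\mathrm{id}\big)$$

sends $e+vs$ to $e'$ for all $\tau\in[0,1]$. At $\tau=1$ this is the second chain. At $\tau=0$ it is the first chain followed by $P'$, which (R1) deletes. ∎

**Proof of Lemma 5.5.** For a step along $u$ between injective states, their common projection under $\pi_u$ is injective. Hence its reverse is also a step. It therefore suffices to delete a closed chain $e_0\to\dots\to e_q=e_0$ satisfying the hypotheses. For two chains $\gamma,\gamma'$, we can then insert the reverse of $\gamma'$ followed by $\gamma'$ after $\gamma$, and delete the closed chain formed by the first two parts.

*Coordinates.* All states have the same projection $c=\pi_Qe_0$. Let $\mathcal D$ be the finite set of pairs $\{x,x'\}$ of distinct points with $c(x)=c(x')$. Choose linear coordinates $(c,a,b)$ in which $Q$ is the $(a,b)$-plane. Choose the two axes of $Q$ so that neither is parallel to a step direction or to any vector $e_i(x)-e_i(x')$ with $\{x,x'\}\in\mathcal D$.

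Triangulate $X$ so that all $e_i$ are affine on simplices and all points occurring in $\mathcal D$ are vertices. Let $E$ be the finite-dimensional space of continuous functions that are affine on these simplices. Call a pair in $\mathcal D$ *tied* in a state if its two points have the same $b$-coordinate. No $e_i$ has a tie.

*Removing the steps.* We remove the steps from last to first, ignoring for now the change in output. Suppose the last remaining step is $e_{i-1}\to e_{i-1}+u_is_i$. Since $\pi_{u_i}e_{i-1}$ is injective, Lemma 3.1 gives overwrites producing $e_{i-1}+u_is$ for every $s\in E$. They can be chosen to depend affinely on $s$. All these states are injective.

The vector $u_i$ has nonzero $b$-component. So the functions $s$ that give two or more ties lie in finitely many affine subspaces of $E$ of codimension two. Move $s$ from $s_i$ to $0$ along a polygonal path that avoids them, and delete the layer by (R1).

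Over the whole process, the output follows a loop of injective states $(c,a_\tau,b_\tau)$, $0\le\tau\le1$, based at $e_0=(c,a_0,b_0)$. We have $a_\tau,b_\tau\in E$, and each state has at most one tie.

*Correcting the output.* We construct moves $M_\tau$ along the $a$-axis, continuous in $\tau$, whose coefficients satisfy

$$\lambda_\tau a_\tau+\phi_\tau(c,b_\tau)=a_0\quad\text{on }X.\tag{2}$$

Condition (2) is affine in $(\lambda_\tau,\phi_\tau)$. By a finite partition of unity, it suffices to solve it near each $\tau_0$ within a finite-dimensional space.

If there is no tie at $\tau_0$, put $\lambda_\tau=0$ and $E_0=E$. If $\{x,x'\}$ is tied, injectivity gives $a_{\tau_0}(x)\ne a_{\tau_0}(x')$. In that case put

$$\lambda_\tau=\frac{a_0(x)-a_0(x')}{a_\tau(x)-a_\tau(x')},\qquad E_0=\{s\in E:s(x)=s(x')\}.$$

In both cases $a_0-\lambda_\tau a_\tau\in E_0$ for $\tau$ near $\tau_0$.

Choose $\varepsilon>0$ smaller than half of every nonzero gap of $b_{\tau_0}$ on a pair in $\mathcal D$. The PL map

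$$X\times[-\varepsilon,\varepsilon]\to\mathbb R^{h-1},\qquad(x,r)\mapsto(c(x),\,b_{\tau_0}(x)+r)$$

identifies distinct points only over the tied pair. By Lemma 3.1, every $s\in E_0$ has a PL function $\phi^s$ with

$$\phi^s(c(x),b_{\tau_0}(x)+r)=s(x)\qquad(x\in X,\ |r|\le\varepsilon).$$

Using a basis of $E_0$, choose $\phi^s$ linearly in $s$. Then $\phi_\tau=\phi^{a_0-\lambda_\tau a_\tau}$ solves (2) for $\tau$ near $\tau_0$, where $\max|b_\tau-b_{\tau_0}|\le\varepsilon$.

*Conclusion.* The $b$-axis is free for $e_0$, so there is an overwrite $O$ along it that fixes $e_0(X)$. Insert $M_0$ and $O$ after the chain by (R1). Now remove the steps as above while varying $M_\tau$. The state after $M_\tau$ is $(c,a_0,b_\tau)$, so the state after $O$ is always $e_0$. At the end, $M_1$ and $O$ fix $e_0(X)$, and (R1) deletes them. ∎

### C.3 Proof of Theorem 5.1

**Step 1: a common output map and final state.** On a bounded set, a map $z\mapsto z+u\,\ell(z)$ with $\ell$ affine is computed by two blocks, which add $u\,\sigma(\ell(z)+R)$ and $-u\,\sigma(R)$. We append such maps to each network, switching them on from $u=0$.

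If $u$ lies in the kernel $K$ of the linear part of $C$, the output is unaffected. We can thus project the final state onto $K^\perp$, one direction at a time. After that, we can change $C$ on $K$ so that it has rank $p$.

Since $p<h$, we can now write $C=\Pi\circ g$, where $\Pi$ takes the first $p$ coordinates and $g$ is affine with determinant one. The map $g$ is a product of affine shears. Switch them on in turn, composing the output map with their inverses, until the output map is $\Pi$. Then project away the last $h-p$ coordinates.

Both networks now have output map $\Pi$ and final state $f=(F_\theta,0)$. By Lemma 5.3, they are equivalent to networks consisting of affine input states $e,e'$ followed by chains $\gamma,\gamma'$ that end at $f$.

**Step 2: a formal comparison.** A *formal chain* is a sequence of states with differences of the form $us$, with no freeness condition. Let $\delta$ be the formal chain from $e$ to $e'$ that changes one column, or the constant term, of the input map at a time. Both $\gamma$ and the concatenation $\delta\gamma'$ lead from $e$ to $f$.

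Consider the following replacements:

- splitting a difference $(u'+u'')s$ into $u's$ and $u''s$;
- exchanging two consecutive differences;
- merging two consecutive differences with the same direction;
- inserting a zero difference.

Each involves at most two steps on either side, with directions in one plane. Using them, split every difference into coordinate directions, sort by coordinate, and merge. This turns both $\gamma$ and $\delta\gamma'$ into the formal chain that changes coordinates $1,\dots,h$ from those of $e$ to those of $f$ in order.

Fix these two finite sequences of replacements. They involve finitely many states, lines and planes. By Lemma 3.2, there is a null set $\mathcal N$ with the following property. For $\Xi\notin\mathcal N$, adding $\Xi$ to all states turns every formal step into a step between injective states, and every replacement into an instance of Lemma 5.5. Hence

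$$\gamma+\Xi\ \text{ is equivalent to }\ (\delta+\Xi)(\gamma'+\Xi)\qquad(\Xi\notin\mathcal N).\tag{3}$$

**Step 3: reaching general position.** Choose a small vector $v_1$ outside finitely many proper subspaces, so that it is free for $e$ and $e'$ and Lemma 5.4 applies with $s=x_1$ to every step of $\gamma$ and $\gamma'$. By (R3), replace the input $e$ by $e+v_1x_1$ followed by the step back to $e$. By Lemma 5.4, move this step through $\gamma$. The network now has input $e+v_1x_1$, then the shifted chain $\gamma+v_1x_1$, then the step $f+v_1x_1\to f$. Do the same in the second network.

Repeat with $x_2,\dots,x_n$, working on the shifted chains. At each stage, almost every small $v_j$ is allowed. By Fubini's theorem, we can arrange that $\Xi=(v_1,\dots,v_n)\notin\mathcal N$. The networks become

$$\text{input }e+\Xi,\ \text{ chain }(\gamma+\Xi)\rho\qquad\text{and}\qquad\text{input }e'+\Xi,\ \text{ chain }(\gamma'+\Xi)\rho,$$

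with the same chain $\rho$ from $f+\Xi$ to $f$.

Apply (3) to the first network. Then absorb the steps of $\delta+\Xi$ into its input map, using (R3) in reverse. The result is the second network. ∎

### C.4 Proof of Proposition 5.6

For fixed $h$, the chains above have $O((l+1)m+n)$ steps. So the rules and Lemmas 5.4 and 5.5 are applied polynomially many times, the last only to chains of at most two steps. Each application uses a bounded number of positions. Every coordinate of every state in these chains is a linear combination of neurons, input coordinates and constants, so it is affine on the $N$ simplices.

In Lemma 5.5, the solutions of $c(x)=c(x')$ in a product of two simplices form a convex set. Since $\mathcal D$ is finite, this set contains at most one point with $x\ne x'$. Thus $|\mathcal D|\le N^2$. The refined triangulation can be taken with $O(N^2)$ vertices, and hence with polynomially many simplices.

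Every function supplied by Lemma 3.1 therefore has polynomially many pieces. By the proof of Proposition 3.3, it costs polynomially many blocks. Each local solution of (2) uses at most $\dim E$ such functions.

It remains to handle the number of terms in the partition of unity. Choose it subordinate to a sequence of intervals in which only consecutive ones meet. Then at most two local solutions are needed at any time. Once the weight of one has dropped to zero, its blocks can be switched off and reused. ∎

## Appendix D: Proofs in Section 6

**Proof of Theorem 6.1.** Since $h\ge2p$, the map $f=(F_\theta,F_{\theta'},0)$ is a state. For almost every $\Xi$, Lemma 3.2(2) gives a chain from $\Xi$ to $f+\Xi$ that changes one coordinate at a time. By Lemma 3.2(1) and Fubini's theorem, removing the columns of $\Xi$ one at a time continues this chain to $f$. So $f$ is the final state of a generalized network with input map $\Xi$.

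Give this network the output map $C_\alpha$ that takes $1-\alpha$ times the first $p$ coordinates plus $\alpha$ times the next $p$. At $\alpha=0$ it agrees with $\theta$ on $X$, and at $\alpha=1$ it agrees with $\theta'$.

The proof of Theorem 5.1 applies to any two networks made of blocks and chains, wherever these are placed. So $\theta$ is equivalent to the network with output map $C_0$, and $\theta'$ to the one with $C_1$. Join these two deformations by moving $\alpha$ from $0$ to $1$, and convert the result into a path of padded networks as in Section C.1. ∎
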